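\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\lip}[1]{\nrm{#1}_{\mathrm{Lip}}}
\newcommand{\iprd}[1]{\langle #1\rangle}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\An}{\mathsf{A}}
\newcommand{\Sy}{\mathsf{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Precision Exponent of Lipschitz Smoothing\\ Is a Quarter of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kirszbraun regression is trained by smoothing: the labels of $n$ points of $\R^a$, which lie in $\R^b$, are moved as little as possible to make them Lipschitz. At precision $\eps$, algorithms based on spanners pay a factor $(1/\eps)^{O(a)}$. We show that, under the Strong Exponential Time Hypothesis, the best exponent for an algorithm that is nearly linear in $n$ is $a/4\pm O(1)$. No spanner, even with Steiner points, goes below $(a-1)/2$. For the associated feasibility problem, estimating the Lipschitz constant, we find the exponent exactly in every odd dimension $a\ge3$: it is $(a-1)/4$. This last result is unconditional when the cost is the number of label distances examined. Our algorithms rest on a structure theorem for the pairs on which a Hilbert-valued Lipschitz map is nearly tight.
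\end{abstract}

\section{Introduction.}

\paragraph{Lipschitz smoothing.}
Zaichyk, Biess, Kontorovich and Makarychev~\cite{ZBKM} learn a map from $\R^a$ to $\R^b$ by projecting the sample labels onto the set of $L$-Lipschitz labelings and then predicting by Kirszbraun extension. The projection, called \emph{smoothing}, is the expensive stage. It is a convex program with a quadratic constraint for every pair of sample points. Even checking feasibility, which amounts to \emph{estimating} the Lipschitz constant of a labeling, involves all of these pairs.

\paragraph{Spanners.}
When $a$ is small and a factor $1+\eps$ is tolerated, the usual remedy is to keep only the constraints on the edges of a $(1+\eps)$-spanner. This leaves $O(n/\eps^{a-1})$ constraints, and the algorithm of \cite[Section 3.2]{ZBKM} then takes time $\tO(n^{3/2}b/\eps^{3(a-1)/2+5/2})$. The bound on the number of edges is optimal~\cite{LS}. Steiner points, which Kirszbraun's theorem permits, lower its exponent from $a-1$ to $(a-1)/2$, but no further~\cite{LS,BT}.

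\paragraph{Motivation and contribution.}
We ask how much of this cost belongs to the problem and how much to the spanner. The answer is that an exponent of about $a/4$ is both necessary and sufficient.

For the lower bound we place the sample on two skew flats and label it so that every constraint between the flats is tight. Small perturbations of the labels then encode arbitrary inner products. The harder task is to show that no example is substantially worse. A spanner is chosen without looking at the labels, whereas the nearly tight constraints of one given labeling have much more structure. For instance, if two nearly tight segments nearly cross, the labeling is nearly isometric on their four endpoints. We use this to cover all nearly tight pairs by complete bipartite graphs in which an average point occurs about $\eps^{-(a-1)/4}$ times.

\paragraph{Related work.}
Spanners were applied to scalar Lipschitz regression in~\cite{GKK}. Har-Peled and Mendel~\cite[Section 8.2]{HM} estimate the Lipschitz constant of a map into any metric space from a well-separated pair decomposition; see also~\cite[Section 4]{HRR}. In $\R^a$ this examines $O(n/\eps^a)$ pairs, and a spanner examines $O(n/\eps^{a-1})$. We know of no better bound for Euclidean labels of unrestricted dimension, and of no earlier lower bound on the exponent for either problem. Quadratic lower bounds for furthest pair and its relatives concern point sets of growing dimension~\cite{SXY}.

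The closest upper bound in form is $O(n/\eps^{a/4+\eta})$, for any $\eta>0$, for the approximate bichromatic closest pair. It is due to Arya, da Fonseca and Mount~\cite{AFM}, and Chan~\cite{Chan} has similar bounds. That problem lives in a space of fixed dimension, while our labeled points lie in $\R^{a+b}$ with $b$ unbounded.

We borrow several ideas. The use of orthogonal subspaces in the hard instance recalls Lenz's construction for unit distances~\cite{Erdos}. Lemma~\ref{lem:coord} combines a barycentric spanner~\cite{AK} with Minty's parametrization of monotone sets~\cite{Minty}. Lemma~\ref{lem:flat} is a volume argument in the spirit of Macbeath regions~\cite{AFM}, and our way of balancing two sides is inspired by Blackwell approachability~\cite{Blackwell}. The outer loop for smoothing is the Frank--Wolfe method~\cite{FW} with exponential weights and a multiscale preconditioner, as used for transportation problems~\cite{Sherman,KNP}.

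\paragraph{Main results.}
Fix $a\ge3$ and put
\[
\theta_a=\frac{\lfloor (a-1)/2\rfloor\,\lceil (a-1)/2\rceil}{a-1}.
\]
This equals $(a-1)/4$ for odd $a$, and is smaller by $1/(4a-4)$ for even $a$.

Theorem~\ref{thm:query} shows that estimation must examine $\Omega(n\min\{n,\eps^{-\theta_a}\})$ label distances. Theorem~\ref{thm:time} gives the same bound, up to a factor $n^{o(1)}$, on the running time of both estimation and smoothing. It assumes the Strong Exponential Time Hypothesis (SETH) and needs only $b\le\log^2n$. Thus, already for $a=3$, no smoothing algorithm is both truly subquadratic in $n$ and polynomial in $b$ and $\log(1/\eps)$.

Conversely, let $\theta>(a-1)/4$ be any constant. Theorem~\ref{thm:est} solves estimation deterministically in time $\tO(nb/\eps^{\theta})$, and Theorem~\ref{thm:smooth} solves smoothing in time $\tO(nb/\eps^{\theta+4})$. Both follow from the covering result, Theorem~\ref{thm:cover}. In $\R^3$, for example, the exponent for estimation drops from $2$ to any number above $1/2$, and it cannot drop below $1/2$.

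\section{Formal setup.}

\paragraph{Labelings.}
The sample consists of $n\ge2$ distinct points $x_i\in\R^a$. Its spread $\Lambda$ is the ratio of the largest distance to the smallest. For a labeling $\Y=(y_1,\dots,y_n)$ with $y_i\in\R^b$, put
\[
r_{ij}(\Y)=\frac{\nrm{y_i-y_j}^2}{\nrm{x_i-x_j}^2},\qquad
\lip{\Y}^2=\max_{i\ne j}r_{ij}(\Y),\qquad
\nrm{\Y}_2^2=\sum_i\nrm{y_i}^2 .
\]

\paragraph{The two problems.}
Let $0<\eps<1$. \emph{Estimation} asks for a number $\ell$ with $\ell\le\lip{\Y}\le(1+\eps)\ell$. Write $\Phi(\Y,\Z)=\nrm{\Y-\Z}_2^2$. Let $\Y^*$ minimize $\Phi(\Y,\cdot)$ among the $L$-Lipschitz labelings, and let $\Phi^*$ be the minimum. \emph{Smoothing} asks for $\Z$ with $\lip{\Z}\le(1+\eps)L$ and $\Phi(\Y,\Z)\le(1+\eps)\Phi^*$. Up to a constant factor in $\eps$, this is the guarantee of~\cite{ZBKM}.

\paragraph{Model.}
The dimension $a$ and the exponent $\theta>(a-1)/4$ are fixed. The positive constants $c,C$, and those hidden in $O(\cdot)$, may depend on both. The notation $\tO$ also hides a constant power of $\log(n\Lambda/\eps)$. Our algorithms use real arithmetic at unit cost, including rounding, exponentials and logarithms. The conditional lower bound is for the word RAM.

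\paragraph{Orthogonal vectors.}
The Orthogonal Vectors problem gives two lists of $N$ vectors in $\{0,1\}^k$ and asks whether a vector of the first is orthogonal to a vector of the second. By~\cite{Williams}, SETH implies that there is no $\eta>0$ for which this can be solved in time $O(N^{2-\eta})$ for every $k=O(\log N)$. We take the hypothesis and its consequence to cover randomized algorithms, and we use only the consequence.

\section{Lower bounds}

\paragraph{Problem statement.}
We bound two costs. In the first, the algorithm knows the points $x_i$ and pays for each distance $\nrm{y_i-y_j}$ that it requests. The second is the running time when the labels are given explicitly.

\begin{theorem}\label{thm:query}
Let $a\ge3$ and let $\eps$ be below a constant depending on $a$. An algorithm that solves estimation for every $b$, with probability at least $2/3$, requests $\Omega(n\min\{n,\eps^{-\theta_a}\})$ label distances in expectation on some input.
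\end{theorem}

\begin{theorem}\label{thm:time}
Fix $a\ge3$, $\zeta\in(0,1]$ and $\eta>0$. Let $\eps=n^{-\zeta/\theta_a}/\log^2n$, so that $n\eps^{-\theta_a}=n^{1+\zeta+o(1)}$. Under SETH, neither estimation nor smoothing can be solved in time $O(n^{1+\zeta-\eta})$. This holds even if $b\le\log^2n$ and all coordinates have $O(\log n)$ bits.
\end{theorem}

\paragraph{Analysis.}
Put $a_1=\lfloor(a-1)/2\rfloor$ and $a_2=\lceil(a-1)/2\rceil$. Let $P,Q$ be disjoint index sets of size $M$, and set
\[
s=c_aM^{-1/a_1},\qquad t=c_aM^{-1/a_2},\qquad\text{so that}\quad st=c_a^2M^{-1/\theta_a}.
\]
If $c_a\le1/4$ is small enough, grids provide $4s$-separated points $\xi_p\in\R^{a_1}$ for $p\in P$, and $4t$-separated points $\xi_q\in\R^{a_2}$ for $q\in Q$, all of norm at most $1/4$. Given any unit vectors $v_p,v_q$, define a \emph{gadget} by
\begin{align*}
x_p&=(\xi_p,0,0), & y_p&=\Big(\sqrt{\tfrac12-s^2+\nrm{\xi_p}^2},\ 0,\ sv_p\Big),\\
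x_q&=(0,\xi_q,1), & y_q&=\Big(0,\ \sqrt{\tfrac12-t^2+\nrm{\xi_q}^2},\ tv_q\Big).
\end{align*}
Then $\nrm{y_i}^2=\frac12+\nrm{\xi_i}^2\le\frac9{16}$ and $\nrm{x_p-x_q}^2=\nrm{y_p}^2+\nrm{y_q}^2\in[1,\frac98]$. Hence
\begin{equation}\label{eq:gadget}
r_{pq}=1-\frac{2st\iprd{v_p,v_q}}{\nrm{x_p-x_q}^2}\qquad(p\in P,\ q\in Q).
\end{equation}
We call these the \emph{cross pairs}. An instance consists of several gadgets, with their points $x_i$ translated by distinct multiples of $3$ along the last axis.

Every pair other than a cross pair has $r_{ij}\le9/16$. Indeed, within $P$ the square root is a $\frac12$-Lipschitz function of $\xi_p$, and $\nrm{sv_p-sv_{p'}}\le2s\le\frac12\nrm{\xi_p-\xi_{p'}}$, so $r_{pp'}\le1/2$. The same holds within $Q$. Points of different gadgets are at distance at least $2$, and their labels at distance at most $3/2$. We may also pad the instance with points labeled $0$, each at distance at least $2$ from all other points.

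\begin{proof}[Proof of Theorem~\ref{thm:query}]
Take $M=\lfloor\min\{n/2,(c_a^2/2\eps)^{\theta_a}\}\rfloor\ge1$, so that $st\ge2\eps$. Use $\lfloor n/2M\rfloor$ gadgets and pad to $n$ points. There are at least $nM/4$ cross pairs. In the base instance all the $v_i$ are orthonormal, and $\lip{\Y}=1$.

Pick a cross pair $(p,q)$ and replace $v_q$ by $-v_p$. This changes no label distance except $\nrm{y_p-y_q}$, and \eqref{eq:gadget} now gives $r_{pq}\ge1+\frac{32}9\eps>(1+\eps)^2$. No answer is valid for both instances. So, on the base instance, the algorithm requests each cross pair with probability at least $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Take an Orthogonal Vectors instance with $k=O(\log N)$. Map a vector $z$ of the first list to $k^{-1/2}(z,\sqrt{k-\nrm z^2},0)$, and a vector $z$ of the second to $k^{-1/2}(z,0,\sqrt{k-\nrm z^2})$. The images are unit vectors. Their inner products across the lists are $0$ for orthogonal pairs and at least $1/k$ otherwise.

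Let $M=\lceil N^{2\zeta/(1+\zeta)}\rceil$. Split each list into $\lceil N/M\rceil$ groups of size $M$, repeating vectors if needed, and build a gadget for each choice of one group from each list. Then $n=\Theta(N^2/M)$, so $M=\Theta(n^\zeta)$ and $n^{1+\zeta}=\Theta(N^2)$. Also $b=k+4$. Put $g=st/2k$, and note that $\eps=o(g)$.

By \eqref{eq:gadget}, $\lip{\Y}=1$ if there is an orthogonal pair, and $\lip{\Y}\le1-g$ if there is none. Rounding the coordinates to $O(\log n)$ bits changes $\lip{\Y}$ by $o(g)$. Estimation therefore distinguishes the two cases. So does smoothing with $L=1-g/2$. In the first case $\Y$ is not an admissible output, and in the second it is the only one. Building the instance takes time $\tO(N^{2/(1+\zeta)})$, and the assumed algorithm takes time $O(N^{2-2\eta/(1+\zeta)})$. This contradicts SETH.
\end{proof}

In the first case, every $(1+\eps)L$-Lipschitz labeling has distortion $\Omega(g^2)$. The bound therefore persists if the distortion need only be at most $C\Phi^*+\eps^2$, for any $C$.

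\section{Matching algorithms}

\paragraph{Overview.}
We first construct a short description of the nearly tight constraints of a given labeling. Estimation follows by inspecting one constraint from each part of the description. For smoothing, we use the description to sample constraints from an exponential weighting without listing them.

\subsection{Covering the nearly tight constraints}

\paragraph{Problem statement.}
A \emph{rectangle} is a product $P\times Q$ of two disjoint nonempty subsets of $[n]$. We view it as a set of unordered pairs and store it as two lists. We want to cover the nearly tight pairs by rectangles on which $r_{ij}$ is nearly constant.

\begin{theorem}\label{thm:cover}
Let $\lip{\Y}\le1$, $\delta\in(0,1]$ and $k\ge1$. Algorithm \textup{\textsf{TightCover}} computes a list of rectangles with the following properties, in deterministic time $\tO(nb\,k^{O(1)}\delta^{-\theta})$.
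\begin{enumerate}
\item[(a)] On each rectangle, $r_{ij}$ varies by at most $\delta/k$.
\item[(b)] Each pair lies in $O(\delta^{-\theta})$ rectangles.
\item[(c)] Some pairs, including all those with $r_{ij}\ge1-\delta$, are assigned a rectangle that contains them, called their \emph{home}. In time $\tO(1)$ we can find the home of a pair or report that it has none.
\end{enumerate}
Here $\tO$ hides powers of $\log(n\Lambda/\delta)$. The labels are accessed only through their distances, of which $\tO(nk^{O(1)}\delta^{-\theta})$ are requested.
\end{theorem}

\paragraph{Analysis.}
For each integer $l$, partition $\R^a$ into a grid of cubes of diameter $2^l/10$. If two occupied cubes have centers at a distance in $[2^l,3\cdot2^l]$, their points form a rectangle, which we call a \emph{root}. Every pair lies in one or two roots. Only $O(\log2\Lambda)$ values of $l$ contribute, so the lists of all roots have total length $O(n\log2\Lambda)$.

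Fix a root and divide its points and labels by $2^l$. Its two sides then have diameter at most $0.1$, and points on opposite sides are at a distance in $[0.9,3.1]$. Define the slack
\[
D_{ij}=\nrm{x_i-x_j}^2-\nrm{y_i-y_j}^2\in[0,10].
\]
A \emph{block} $B$ is a subrectangle $P\times Q$ of the root, with weights $\sigma_P,\sigma_Q>0$ such that
\[
K_{ij}:=\sigma_i\sigma_jD_{ij}\le1\qquad\text{for all }i,j\in P\cup Q.
\]
Here $\sigma_i$ is the weight of the side containing $i$. Note that $i$ and $j$ may lie on the same side. The \emph{precision} of $B$ is $\rho(B)=\sigma_P\sigma_Q$. The root is a block with both weights $1/4$.

The matrix $K$ has nonnegative entries and zero diagonal. We write $K(\lambda,\mu)=\sum_{i,j}\lambda_i\mu_jK_{ij}$, and $\one_i$ for the $i$th standard basis vector. Although $K$ may have large rank, it has at most $a+1$ negative eigenvalues. The next lemma makes this quantitative, with constants that do not depend on the weights.

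\begin{lemma}\label{lem:coord}
For any block we can compute, in time $O((|P|+|Q|)b)$, vectors $u_i\in\R^{a+1}$ with $\nrm{u_i}\le C$ such that $u(\lambda)=\sum_i\lambda_iu_i$ satisfies
\begin{equation}\label{eq:psd}
K(\lambda,\lambda)+\nrm{u(\lambda)}^2\ge0\qquad\text{for all }\lambda\in\R^{P\cup Q}.
\end{equation}
If $\sigma_P\ge\sigma_Q$, then for all $p\in P$, $q\in Q$ and $s,t\in\R$ we also have
\begin{equation}\label{eq:sep}
s^2\le C\big(\nrm{su_p+tu_q}^2+|st|K_{pq}\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\hat x_i=\sigma_i(1,x_i)\in\R^{a+1}$. If $\sum_i\lambda_i\hat x_i=0$, expanding the squares gives
\begin{equation}\label{eq:hilbert}
K(\lambda,\lambda)=2\Big\lVert\sum_i\lambda_i\sigma_iy_i\Big\rVert^2\ge0.
\end{equation}
Choose a basis $\hat x_{i_1},\hat x_{i_2},\dots$ of the span of the $\hat x_i$ greedily, each time taking the vector farthest from the span of the previous ones. No $\hat x_i$ has a larger component than $\hat x_{i_m}$ in the $m$th Gram--Schmidt direction. The coordinates $z_m$ of any $\hat x_i$ therefore satisfy $|z_m|\le1+\sum_{m'>m}|z_{m'}|$, and so $|z_m|\le2^a$.

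Let $z(\lambda)$ be the coordinate vector of $\sum_i\lambda_i\hat x_i$, and define
\[
\lambda'=\sum_mz_m(\lambda)\one_{i_m},\qquad
g_m(\lambda)=\tfrac12K(\lambda'-2\lambda,\one_{i_m}),\qquad
u(\lambda)=z(\lambda)+g(\lambda).
\]
The map $u$ is linear, and we pad it with zero coordinates if necessary. The vectors $u_i=u(\one_i)$ are bounded because $0\le K_{ij}\le1$, and each requires $O(1)$ entries of $K$. Applying \eqref{eq:hilbert} to $\lambda-\lambda'$ gives $K(\lambda,\lambda)+2\iprd{z(\lambda),g(\lambda)}\ge0$. Thus
\begin{equation}\label{eq:strong}
K(\lambda,\lambda)+\nrm{u(\lambda)}^2\ge\nrm{z(\lambda)}^2,
\end{equation}
which proves \eqref{eq:psd}.

Now let $\lambda=s\one_p+t\one_q$ and $h(x)=\iprd{x-x_q,x_p-x_q}$. Since $h$ is affine and $h(x_q)=0$,
\[
s\,\sigma_Ph(x_p)=\sum_mz_m(\lambda)\,\sigma_{i_m}h(x_{i_m}).
\]
We have $h(x_p)\ge0.81$, $|h(x_i)|\le10$ and $\sigma_i\le\sigma_P$. Hence $|s|\le C\nrm{z(\lambda)}$, and \eqref{eq:strong} gives \eqref{eq:sep}.
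\end{proof}

\begin{lemma}\label{lem:cross}
For nonnegative vectors $\mu,\nu$, put $\Delta=K(\mu,\mu)+K(\nu,\nu)+\nrm{u(\mu)-u(\nu)}^2$. Then, for every $j\in P\cup Q$,
\begin{equation}\label{eq:cross}
2K(\mu,\nu)\le\Delta,\qquad |K(\mu-\nu,\one_j)|\le2\nrm{u_j}\sqrt\Delta.
\end{equation}
In particular,
\begin{equation}\label{eq:entry}
K_{ij}\le2\nrm{u_i}\nrm{u_j},\qquad |K_{ij}-K_{i'j}|\le2\nrm{u_j}\nrm{u_i-u_{i'}}.
\end{equation}
\end{lemma}

\begin{proof}
The form $K^+(\lambda,\mu)=K(\lambda,\mu)+\iprd{u(\lambda),u(\mu)}$ is positive semidefinite, so
\[
0\le K^+(\mu-\nu,\mu-\nu)=\Delta-2K(\mu,\nu)\le\Delta.
\]
Also $K^+(\one_j,\one_j)=\nrm{u_j}^2$. By Cauchy--Schwarz, both $|K^+(\mu-\nu,\one_j)|$ and $|\iprd{u(\mu-\nu),u_j}|$ are at most $\nrm{u_j}\sqrt\Delta$. For \eqref{eq:entry}, take $\mu=\one_i$, and $\nu=0$ or $\nu=\one_{i'}$.
\end{proof}

The main step increases the precision while making few copies of each point. We prove it in Appendix~\ref{app:refine}.

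\begin{lemma}[Refinement]\label{lem:refine}
There are constants $\tau,\gamma\in(0,1)$ with the following property. Put $\Psi(B)=(|P|^\gamma+|Q|^\gamma)^{1/\gamma}$. For any block $B$ we can compute, in time $O((|P|+|Q|)b)$, a list of $O(1)$ blocks $B'\subseteq B$, its \emph{children}, such that:
\begin{enumerate}
\item[(i)] every pair $(p,q)\in P\times Q$ with $K_{pq}\le\tau^2$ lies in a child;
\item[(ii)] $2\le\rho(B')/\rho(B)\le\tau^{-2}$ for every child;
\item[(iii)] $\sum_{B'}\Psi(B')\rho(B')^{-\theta}\le\frac12\Psi(B)\rho(B)^{-\theta}$;
\item[(iv)] $\sum_{B'\ni(p,q)}\rho(B')^{-\theta}\le\frac12\rho(B)^{-\theta}$ for every pair $(p,q)$.
\end{enumerate}
The computation uses $O(|P|+|Q|)$ label distances and no other access to the labels.
\end{lemma}

\begin{algorithm}[h]
\caption{\textsf{TightCover}}
\begin{algorithmic}[1]
\Require a sample with $\lip{\Y}\le1$, and parameters $\delta$ and $k$
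\State start with the list of all roots
\While{some block $B$ in the list has $10\delta\rho(B)\le\tau^2$}
\State replace $B$ by its children
\EndWhile
\State split both sides of each remaining block, grouping the vectors $(x_i,u_i)$ by a grid of cubes of diameter $c/k$
\State \Return all products of two groups from opposite sides of a remaining block
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
By (ii), the blocks descending from a root form a tree of depth $O(\log(2/\delta))$, and all have $\rho\le1/(10\delta)$. We have $|P|+|Q|\le\Psi\le2^{1/\gamma}(|P|+|Q|)$. Summing (iii) over the trees therefore shows that all blocks together have lists of length $O(n\delta^{-\theta}\log2\Lambda)$. The final splitting multiplies this by $k^{O(1)}$. This gives the bounds on time and on requests. Summing (iv) in the same way gives (b).

A remaining block has $1/\rho=O(\delta)$, and on it
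\[
1-r_{pq}=\frac1\rho\cdot\frac{K_{pq}}{\nrm{x_p-x_q}^2}.
\]
By \eqref{eq:entry}, the second factor varies by $O(c/k)$ on a product of two groups. This gives (a) if $c$ is small enough.

To find the home of a pair, start from its first root and repeatedly pass to the first child containing it. If this reaches a remaining block, the home is the product of groups that contains the pair. With sorted lists this takes time $\tO(1)$. If $r_{pq}\ge1-\delta$, then $D_{pq}\le10\delta$, so $K_{pq}\le\tau^2$ in every refined block along the way. By (i), the descent does not get stuck.
\end{proof}

\subsection{Estimation}

\begin{theorem}\label{thm:est}
Estimation can be solved deterministically in time $\tO(nb/\eps^\theta)$, accessing the labels only through $\tO(n/\eps^\theta)$ distances.
\end{theorem}

\begin{proof}
Let $r^*=\lip{\Y}^2$. We maintain $U$ and $\delta\le1/2$ with $(1-\delta)U\le r^*\le U$. A $\sqrt2$-spanner with $O(n)$ edges can be built in time $O(n\log n)$~\cite{CK}. Initially $\delta=1/2$, and $U$ is twice the largest $r_{ij}$ on an edge of this spanner. If $U=0$, return $0$.

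Apply Theorem~\ref{thm:cover} to $\Y/\sqrt U$ with $k=4$. Evaluate $r_{ij}(\Y)$ on one pair from each rectangle, and let $r$ be the largest value found. The maximizing pair has a home, so $r\le r^*\le U':=r+\delta U/4$. Since $U'\ge r^*\ge U/2$, we get $r^*\ge U'-\delta U/4\ge(1-\delta/2)U'$. Replace $(U,\delta)$ by $(U',\delta/2)$ and repeat. Once $\delta\le\eps/2$, return $\sqrt{(1-\delta)U}$.
\end{proof}

\subsection{Smoothing}

\paragraph{Problem statement.}
By scaling, assume $L=1$. As in~\cite{ZBKM}, we first suppose that a positive number $\Phi_0\ge\Phi^*$ is given, and treat the objective as one more constraint, $r_0(\Z)=\Phi(\Y,\Z)/\Phi_0$. The index $e$ ranges over $0$ and all pairs. We have $\max_er_e(\Y^*)\le1$, and we seek $\Z$ with $\max_er_e(\Z)\le1+O(\eps)$.

\begin{theorem}\label{thm:smooth}
Smoothing can be solved, with probability at least $2/3$, in time $\tO(nb/\eps^{\theta+4})$.
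\end{theorem}

\paragraph{Analysis.}
Let $\beta=2\ln n/\eps$, and define
\[
H(\Z)=\frac1\beta\ln\sum_e\exp(\beta r_e(\Z)),\qquad
\pi_{\Z}(e)=\exp\big(\beta r_e(\Z)-\beta H(\Z)\big).
\]
The function $H$ is convex, $\max_er_e\le H\le\max_er_e+\eps$, and $\nabla H(\Z)=\E_{e\sim\pi_{\Z}}\nabla r_e(\Z)$. We minimize $H$ over the following domain, which is constructed in Appendix~\ref{app:oracle}.

\begin{lemma}\label{lem:oracle}
There are a compact convex set $\cK$ of labelings containing $\Y^*$, and a number $1\le W=O(\log^2(2\Lambda))$, such that:
\begin{enumerate}
\item[(a)] $r_e\le W$ on $\cK$ for every $e$;
\item[(b)] a linear function can be minimized over $\cK$ in time $\tO(nb)$;
\item[(c)] if $\Z\in\cK$ and $v$ is the average of $\nabla r_e(\Z)$ over $N$ independent, identically distributed indices $e$, then
$\E\max_{\Z',\Z''\in\cK}\iprd{\E v-v,\Z'-\Z''}=\tO(\sqrt{n/N})$.
\end{enumerate}
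\end{lemma}

The dimension enters the exponent of $1/\eps$ only through the next lemma.

\begin{lemma}\label{lem:sample}
Given $\Z\in\cK$, after preprocessing in time $\tO(nb/\eps^\theta)$, we can draw independent samples from $\pi_{\Z}$ in expected time $\tO(b/\eps^\theta)$ each.
\end{lemma}

\begin{proof}
The case of constant $\Z$ is trivial. Otherwise use Theorem~\ref{thm:est}, at precision $1/(3\beta W)$, to find $U$ with $\lip{\Z}^2\le U\le\lip{\Z}^2+1/\beta$. Apply Theorem~\ref{thm:cover} to $\Z/\sqrt U$ with $\delta=\min\{1,\eps/U\}$ and $k=\lceil2\ln n\rceil$. Then $r_e=r_e(\Z)$ varies by at most $1/\beta$ on each rectangle, and every pair without a home has $r_e<U-\eps$.

We form bins, each with a \emph{ceiling}. Every rectangle is a bin with ceiling $\exp(\beta r_{e'}+1)$, where $e'$ is one of its pairs. The set of all pairs is a bin with ceiling $\exp(\beta U)/n^2$, and it becomes the home of the pairs that had none. Finally, $\{0\}$ is a bin with ceiling $\exp(\beta r_0)$, and it is the home of $0$. Thus $\exp(\beta r_e)$ never exceeds the ceiling of the home of $e$.

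Choose a bin with probability proportional to its cardinality times its ceiling, and choose $e$ uniformly in it. Reject if the bin is not the home of $e$. Otherwise accept with probability $\exp(\beta r_e)$ divided by the ceiling. An accepted index has law exactly $\pi_{\Z}$. By Theorem~\ref{thm:cover}(a,b) and the choice of $U$, the sum over bins of cardinality times ceiling is $O(\delta^{-\theta})\sum_e\exp(\beta r_e)$. So we need $O(\delta^{-\theta})=\tO(\eps^{-\theta})$ trials in expectation, each taking time $\tO(b)$.
\end{proof}

\begin{algorithm}[h]
\caption{\textsf{SampledSmooth}}
\begin{algorithmic}[1]
\Require a labeled sample, $\eps$ and $\Phi_0$
\State let $s=\eps/(12\beta W^2)$ and $T=\lceil s^{-1}\ln(2W/\eps)\rceil$, and pick any $\Z^0\in\cK$
\State choose $N=\tO(n/\eps^2)$ so that the bound in Lemma~\ref{lem:oracle}(c) is at most $\eps$
\For{$t=0$ to $T-1$}
\State let $v^t$ be the average of $\nabla r_e(\Z^t)$ over $N$ samples from $\pi_{\Z^t}$
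\State let $\mathbf{G}^t$ minimize $\iprd{v^t,\cdot}$ over $\cK$, and put $\Z^{t+1}=(1-s)\Z^t+s\mathbf{G}^t$
\EndFor
\State \Return $\Z^T$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Each $r_e$ is the squared norm of an affine map and is at most $W$ on $\cK$. Along any segment of $\cK$, parametrized by $[0,1]$, we therefore have $|r_e'|\le4W$ and $r_e''\le8W$. It follows that $H''\le8W+16\beta W^2\le24\beta W^2$. Let $\xi_t\ge0$ be the maximum in Lemma~\ref{lem:oracle}(c) at step $t$, so that $\E\xi_t\le\eps$. By the choice of $\mathbf{G}^t$ and by convexity,
\begin{align*}
H(\Z^{t+1})&\le H(\Z^t)+s\iprd{\nabla H(\Z^t),\mathbf{G}^t-\Z^t}+s\eps\\
&\le H(\Z^t)+s\big(H(\Y^*)-H(\Z^t)+\xi_t+\eps\big).
\end{align*}
Iterating gives
\[
H(\Z^T)-H(\Y^*)\le2W(1-s)^T+\eps+\sum_{t<T}s(1-s)^{T-1-t}\xi_t.
\]
The first term is at most $\eps$. By Markov's inequality, the last is at most $2\eps$ with probability at least $1/2$. In that event $\max_er_e(\Z^T)\le1+5\eps$. There are $T=\tO(\eps^{-2})$ steps, each of expected cost $\tO(nb/\eps^{\theta+2})$.

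It remains to find $\Phi_0$. Compute an estimate $\ell$ of $\lip{\Y}$, and return $\Y$ if $\ell\le1+\eps$. Otherwise $g=\lip{\Y}-1$ lies in $[\ell-1,3(\ell-1)]$. If $d_0$ is the smallest distance in the sample, then
\[
\tfrac12g^2d_0^2\le\Phi^*\le ng^2\Lambda^2d_0^2.
\]
The lower bound comes from the most stretched pair. The upper bound comes from contracting all labels towards $y_1$ by the factor $1+g$. So $\Phi^*$ is known within a factor $18n\Lambda^2$.

Run a binary search on a geometric sequence of ratio $1+\eps$ spanning this range. For each value $\Phi_0$ tried, run \textsf{SampledSmooth} $\tO(1)$ times, stopping any run that exceeds four times the bound on its expected time. Accept an output if its value of $r_0$ and its estimated Lipschitz constant are both at most $1+5\eps$. With probability at least $2/3$, every tried value $\Phi_0\ge\Phi^*$ yields an accepted output. The search then ends with an accepted output for some $\Phi_0\le(1+\eps)\Phi^*$. Dividing $\eps$ by a constant completes the proof.
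\end{proof}

\section{Discussion and Conclusions}
The exponent $3a/2+O(1)$ in the smoothing algorithm of~\cite{ZBKM} can be lowered to $a/4+O(1)$. Under SETH, an algorithm that is nearly linear in $n$ and polynomial in $b$ cannot lower it further. For estimation in odd dimension, two skew flats give the worst possible exponent.

Three gaps remain. The exponent for smoothing is determined only up to an additive constant of about $4$. For even $a$, the two bounds for estimation differ by $1/(4a-4)$. Our lower bounds use a growing label dimension, so smaller exponents may be possible for fixed $b$. Finally, the constants in Lemma~\ref{lem:refine} are very large, and we make no claim that the algorithms are practical.

\appendix

\section{The refinement step}\label{app:refine}
We prove Lemma~\ref{lem:refine}. By symmetry, assume $\sigma_P\ge\sigma_Q$, and compute the vectors $u_i$ of Lemma~\ref{lem:coord}. Put $d=a-1$, and fix $\eta\in(0,1)$ with $d/4+5\eta\le\theta$. The \emph{gain} of a child is $G=\rho(B')/\rho(B)$. We construct four families of children, discarding any child with an empty side.

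Three constants $\kappa,\tau,\gamma$ are chosen in this order. Once $\kappa$ is fixed, implicit constants may depend on $\kappa$ and $\eta$, but never on $\tau$ or $\gamma$. We take $\tau$ sufficiently small throughout.

\paragraph{Short vectors.}
Let $C_*\ge1$ be the bound on $\nrm{u_i}$ from Lemma~\ref{lem:coord}, and let $Q_0=\{q\in Q:\nrm{u_q}\le\kappa\}$. By \eqref{eq:entry}, $K\le2\kappa^2$ within $Q_0$ and $K\le2C_*\kappa$ on $P\times Q_0$. So $P\times Q_0$ remains a block when $\sigma_Q$ is multiplied by $G_0=1/(2C_*\kappa)$. This child is Family~0. Fix $\kappa$ so that $G_0\ge2$ and $G_0^{-\theta}\le1/16$.

\paragraph{Representatives.}
Group the elements of $P$, and separately those of $Q\setminus Q_0$, by the cube containing $u_i$ in a grid of diameter $\tau^2$. Choose one representative from each group. This gives sets $\bar P$ and $\bar Q$, whose union $V$ has size $O(\tau^{-2a-2})$. By \eqref{eq:entry}, passing to representatives changes an entry of $K$ by at most $4C_*\tau^2$.

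Put $C_0=1+4C_*$, and call $(p,q)\in\bar P\times\bar Q$ \emph{tight} if $K_{pq}\le C_0\tau^2$. We will cover the tight pairs by subrectangles of $\bar P\times\bar Q$ and then replace each representative by its group. Together with Family~0, this ensures (i).

Let $C_{m+1}=36C_m+1$ and $R=\lceil(2a+3)/\eta\rceil$. A set $F\subseteq V$ is \emph{$m$-flat} if $K_{ij}\le C_m\tau^2$ for all $i,j\in F$, and \emph{flat} if it is $R$-flat. Its \emph{width} $w(F)$ is the least number of two-dimensional linear subspaces of $\R^{a+1}$ such that each $u_i$, $i\in F$, is within $\tau$ of one of them.

Every $i\in V$ has $\nrm{u_i}\ge c$, by \eqref{eq:sep} with $t=0$ and by the definition of $Q_0$. Moreover, if $p\in\bar P$ and $q\in\bar Q$ lie in a common flat set, then
\begin{equation}\label{eq:trans}
\nrm{su_p+tu_q}\ge c(|s|+|t|)\qquad\text{for all }s,t\in\R.
\end{equation}
To see this, call the left side $A$. By \eqref{eq:sep}, $|s|\le C(A+\tau(|s|+|t|))$. The triangle inequality gives $\kappa|t|\le A+C_*|s|$. Hence $|s|+|t|\le C'(A+\tau(|s|+|t|))$, and the last term is absorbed when $\tau$ is small.

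\paragraph{Covering by flat sets.}
The next lemma is the source of the number $a-1$. Each unit of width occupies about $\tau^{-2}$ of the $O(\tau^{-a-1})$ cubes of diameter $\tau$ in a bounded part of $\R^{a+1}$.

\begin{lemma}\label{lem:flat}
There is a family $\cF$ of flat sets such that every tight pair is contained in a member of $\cF$, and $\sum_{F\in\cF}w(F)=O(\tau^{-d-2\eta})$.
\end{lemma}

\begin{proof}
Partition $\R^{a+1}$ into cubes of diameter $\tau$. For a cube $I$ and $0\le m<R$, let $F_{m,I}$ be the union of all $m$-flat sets $\{i_1,i_2,i_3\}$, repetitions allowed, such that
\[
t_1u_{i_1}+t_2u_{i_2}+t_3u_{i_3}\in I\qquad\text{for some }t_1,t_2,t_3\in[1,2].
\]
Only $O(\tau^{-a-1})$ of these sets are nonempty. Suppose $i,j\in F_{m,I}$, and let $\mu,\nu$ be the vectors $\sum_lt_l\one_{i_l}$ that witness this. Then $K(\mu,\mu)$ and $K(\nu,\nu)$ are at most $36C_m\tau^2$, and $\nrm{u(\mu)-u(\nu)}\le\tau$. By \eqref{eq:cross}, $K_{ij}\le K(\mu,\nu)\le C_{m+1}\tau^2$. So $F_{m,I}$ is $(m+1)$-flat.

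\emph{Claim. If $m<R$ and an $m$-flat set $F$ contains $p\in\bar P$ and $q\in\bar Q$, then $\{p,q\}\subseteq F_{m,I}$ for $\Omega(w(F)\tau^{-2})$ cubes $I$.}

Width is subadditive and \eqref{eq:trans} is symmetric in the two sides, so we may assume $w(F\cap\bar P)\ge w(F)/2$. For $i\in F\cap\bar P$, consider the parallelogram
\[
\Pi_i=\{u_p+su_i+tu_q:\ s,t\in[1,2]\}.
\]
By \eqref{eq:trans} for the pair $(i,q)$, it meets $\Omega(\tau^{-2})$ cubes. Each of these cubes has $\{p,q\}\subseteq F_{m,I}$. Choose a maximal set of indices $i$ such that no cube meets two of their parallelograms. For any $i'\in F\cap\bar P$, some cube meets both $\Pi_{i'}$ and a chosen $\Pi_i$. Subtracting the two points in that cube and dividing by the coefficient of $u_{i'}$ shows that $u_{i'}$ is within $\tau$ of the span of $u_i$ and $u_q$. So at least $w(F\cap\bar P)$ indices were chosen, which proves the claim.

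Fix a tight pair, and let $w_m$ be the largest width of an $m$-flat set containing it. Then
\[
1\le w_0\le\dots\le w_R\le|V|<\tau^{-\eta R},
\]
so $w_{m+1}\le\tau^{-\eta}w_m$ for some $m<R$. By the claim, the pair lies in $\Omega(w_m\tau^{-2})$ of the sets $F_{m,I}$, counted by their index $I$. Each of them has width at most $\tau^{-\eta}w_m$.

Now include each nonempty $F_{m,I}$ in $\cF$ independently, with probability $\tau^{2-2\eta}/w(F_{m,I})$. The expected total width is $O(\tau^{-d-2\eta})$. Each tight pair is missed with probability at most $\exp(-\Omega(\tau^{-\eta}))$, and there are only $\tau^{-O(1)}$ tight pairs. Markov's inequality and a union bound finish the proof.
\end{proof}

\begin{lemma}\label{lem:cells}
A flat set $F$ can be partitioned into $O(w(F)\log^2(1/\tau))$ parts such that $K_{i'j}\le2K_{ij}+O(\tau)$ whenever $i,i'$ lie in the same part and $j\in V$.
\end{lemma}

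\begin{proof}
Assign each $i\in F$ to one of the $w(F)$ planes that is within $\tau$ of $u_i$, and let $v_i$ be the projection of $u_i$ to it. Then $c\le\nrm{v_i}\le C$. Divide each plane into four quadrants. In a quadrant, let $v_{i_1},v_{i_2}$ be the two angularly extreme projections. Every projection in that quadrant has the form $v_i=s_iv_{i_1}+t_iv_{i_2}$ with $s_i,t_i\ge0$. Since $\iprd{v_{i_1},v_{i_2}}\ge0$, these coefficients are $O(1)$.

Apply \eqref{eq:cross} with $\mu=\one_i$ and $\nu=s_i\one_{i_1}+t_i\one_{i_2}$. Flatness gives $\Delta=O(\tau^2)$, and so
\[
K_{ij}=s_iK_{i_1j}+t_iK_{i_2j}+O(\tau).
\]
Group the indices of the quadrant by $\lfloor\log_2(s_i+\tau)\rfloor$ and $\lfloor\log_2(t_i+\tau)\rfloor$. Within a group, $s_{i'}\le2s_i+\tau$ and $t_{i'}\le2t_i+\tau$. The lemma follows because the entries of $K$ lie in $[0,1]$.
\end{proof}

\paragraph{Heavy and light points.}
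Let $\alpha\in[0,1]$ be a parameter, to be chosen below, and put $\bar\alpha=1-\alpha$. All estimates are uniform in $\alpha$. Call $p\in\bar P$ \emph{heavy} if it lies in more than $\tau^{-\bar\alpha d}$ members of $\cF$. Call $q\in\bar Q$ \emph{heavy} if it lies in more than $\tau^{-\alpha d}$ members. All other representatives are \emph{light}.

Sample the members of $\cF$ independently with probability $\min\{1,\tau^{\bar\alpha d-\eta}\}$. A heavy $p$ is missed with probability at most $\exp(-\tau^{-\eta})$. So some subfamily of total width $O(\tau^{-\alpha d-3\eta})$ covers all heavy elements of $\bar P$. Apply Lemma~\ref{lem:cells} to its members, and keep each heavy $p$ in just one part. This partitions the heavy elements of $\bar P$ into at most $\tau^{-\alpha d-4\eta}$ flat sets $P'$, each satisfying the conclusion of that lemma.

For each such $P'$, let $Q'$ consist of the elements of $\bar Q$ that form a tight pair with some element of $P'$. Then $K=O(\tau^2)$ within $P'$, $K=O(\tau)$ on $P'\times Q'$, and $K\le1$ within $Q'$. These three bounds persist when representatives are replaced by their groups. We may therefore multiply $\sigma_P$ by $c/\tau$, for a constant $c\le1$. The resulting children form Family~1. Family~2 is built symmetrically from the heavy elements of $\bar Q$.

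Family~3 has one child for each $F\in\cF$. Its sides come from the light elements of $F\cap\bar P$ and of $F\cap\bar Q$. Here all entries of $K$ are $O(\tau^2)$, so we may multiply both weights by $c/\tau$.

A tight pair with a heavy endpoint is covered by Family 1 or 2, and any other tight pair by Family~3. This proves (i). In the following table, $X$ bounds the number of children in a family that contain a given $p\in P$, and $Y$ is the corresponding bound for $q\in Q$.
\[
\begin{array}{c|c|c|c|c}
\text{Family}&G&X&Y&\text{bound on }X^\alpha Y^{\bar\alpha}\\\hline
0&G_0&1&1&1\\
1&c/\tau&1&\tau^{-\alpha d-4\eta}&\tau^{-d/4-4\eta}\\
2&c/\tau&\tau^{-\bar\alpha d-4\eta}&1&\tau^{-d/4-4\eta}\\
3&c^2/\tau^2&\tau^{-\bar\alpha d}&\tau^{-\alpha d}&\tau^{-d/2}
\end{array}
\]
The last column uses $\alpha\bar\alpha\le1/4$. Since $\theta\ge d/4+5\eta$, we can fix $\tau$ so that (ii) holds and every family satisfies
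\begin{equation}\label{eq:load}
X^\alpha Y^{\bar\alpha}G^{-\theta}\le1/16.
\end{equation}
A pair lies in at most $\min\{X,Y\}\le X^\alpha Y^{\bar\alpha}$ children of a family. This proves (iv).

\paragraph{Balancing the two sides.}
As $\gamma\to0$, the power mean $(\alpha X^\gamma+\bar\alpha Y^\gamma)^{1/\gamma}$ tends to $X^\alpha Y^{\bar\alpha}$, uniformly for $\alpha\in[0,1]$ and $X,Y\in[1,\tau^{-d-4}]$. Fix $\gamma<1$ so that their ratio is at most $2$ on this range. Finally, choose
\[
\alpha=\frac{|P|^\gamma}{|P|^\gamma+|Q|^\gamma}.
\]
The function $(s,t)\mapsto(s^\gamma+t^\gamma)^{1/\gamma}$ is increasing, concave and homogeneous of degree one, and hence superadditive. The children in one family therefore satisfy
\[
\sum_{B'}\Psi(B')\le\big((X|P|)^\gamma+(Y|Q|)^\gamma\big)^{1/\gamma}
=\Psi(B)\,(\alpha X^\gamma+\bar\alpha Y^\gamma)^{1/\gamma}
\le2\Psi(B)X^\alpha Y^{\bar\alpha}.
\]
Multiplying by $G^{-\theta}$, applying \eqref{eq:load} and summing over the four families gives (iii).

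\paragraph{Running time.}
The vectors $u_i$ and the representatives are found in time $O((|P|+|Q|)b)$. Since $\tau$ is now a constant, so is the bound on $|V|$. Families 1--3 come from sets of rectangles on $V$. All that we require of them is that they cover the tight pairs and obey the stated bounds on $K$, $X$ and $Y$. Exhaustive search finds such sets in constant time. \qed

\section{Linear oracle}\label{app:oracle}
We prove Lemma~\ref{lem:oracle}. Scale the points and labels together so that the smallest distance in the sample is $3\sqrt a$, scaling $\Phi_0$ accordingly. Choose $J=O(\log2\Lambda)$ so that $2^J$ is at least the diameter. For $0\le l<J$, let $\mathcal H_l$ consist of the hat functions
\[
\phi(x)=\prod_{m=1}^a\max\{0,\,1-|2^{-l}x^{(m)}-z_m|\},\qquad z\in\mathbb Z^a,
\]
that do not vanish on the whole sample. Let $\mathcal H_J=\{1\}$. Write $\Z_\phi$ for the mean of the labels of $\Z$ with weights $\phi(x_i)$, and $\bar\Z$ for the constant labeling equal to their ordinary mean.

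Let $\Gamma$ be the set of pairs $\omega=(\phi,\phi')\in\mathcal H_l\times\mathcal H_{l+1}$, over all $l<J$, for which $\psi_\omega=\phi\phi'$ has positive mass $m_\omega=\sum_i\psi_\omega(x_i)$. Put $\ell_\omega=6\sqrt a\,2^l$. The functions $\psi_\omega$ of level $l$ are $O(2^{-l})$-Lipschitz and sum to $1$ on the sample. At most $4^a$ of them are nonzero at any point, so $|\Gamma|=O(nJ)$. For $h\in(\R^b)^\Gamma$, define
\[
(\An\Z)_\omega=\Z_\phi-\Z_{\phi'},\qquad
(\Sy h)_i=\sum_\omega\psi_\omega(x_i)h_\omega,\qquad
\nrm h_\Gamma^2=\sum_\omega m_\omega\nrm{h_\omega}^2.
\]
Each function in $\mathcal H_0$ is nonzero at just one sample point. The sum over the levels therefore telescopes to $\Sy\An\Z=\Z-\bar\Z$. We also have
\begin{align*}
\nrm{(\An\Z)_\omega}&\le\ell_\omega\lip{\Z}, &
\lip{\Sy h}&\le CJ\max_\omega\nrm{h_\omega}/\ell_\omega,\\
\nrm{\An\Z}_\Gamma^2&\le4J\nrm{\Z}_2^2, &
\nrm{\Sy h}_2^2&\le J\nrm h_\Gamma^2.
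\end{align*}
The first row follows from the sizes of the supports and the Lipschitz constants of the $\psi_\omega$. For the second row, use $\nrm{\Z_\phi-\Z_{\phi'}}^2\le2\nrm{\Z_\phi}^2+2\nrm{\Z_{\phi'}}^2$ and Jensen's inequality on the left, and Cauchy--Schwarz with $\sum_\omega\psi_\omega(x_i)=J$ on the right.

Let $h^0_\omega$ be the projection of $(\An\Y)_\omega$ onto the ball of radius $\ell_\omega$ about the origin. Define
\[
\cK=\big\{\bar\Y+\Sy(h^0+h):\ \nrm{h_\omega}\le2\ell_\omega\text{ for all }\omega,\ \ \nrm h_\Gamma^2\le4J\Phi_0\big\}.
\]
Each $(\An\Y^*)_\omega$ lies in its ball. Hence both $\nrm{h^0-\An\Y}_\Gamma$ and $\nrm{h^0-\An\Y^*}_\Gamma$ are at most $\nrm{\An\Y-\An\Y^*}_\Gamma\le2\sqrt{J\Phi_0}$. Translation preserves the Lipschitz constraints, so $\Y^*$ and $\Y$ have the same mean. Taking $h=\An\Y^*-h^0$ shows that $\Y^*\in\cK$.

For $\Z\in\cK$ we have $\lip{\Z}=O(J)$. Also $\Z-\Y=\Sy(h^0-\An\Y+h)$, so $\Phi(\Y,\Z)\le16J^2\Phi_0$. This proves (a), with $W=\Theta(J^2)$.

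To minimize $\iprd{v,\cdot}$, compute $g=\Sy^\top v$. By the Lagrange conditions, an optimal $h_\omega$ points opposite to $g_\omega$ and has norm $\min\{2\ell_\omega,t\nrm{g_\omega}/m_\omega\}$, with $h_\omega=0$ if $g_\omega=0$. Here $t\in[0,\infty]$ is the largest value allowed by the bound on $\nrm h_\Gamma$. We find it by sorting the breakpoints. This proves (b).

For a pair $e$, let $g^e$ have components $g^e_\omega=\ell_\omega(\Sy^\top\nabla r_e(\Z))_\omega$, and put $g^0=0$. Then
\[
\sum_\omega\nrm{g^e_\omega}=\max\big\{\iprd{\nabla r_e(\Z),\Sy h}:\ \nrm{h_\omega}\le\ell_\omega\text{ for all }\omega\big\}\le2\sqrt W\cdot CJ=O(W)
\]
for every pair $e$, so each $g^e$ has Euclidean norm $O(W)$. Let $\hat g$ be the average of $g^e$ over the $N$ samples. The pairs contribute at most
\[
4\sum_\omega\nrm{(\hat g-\E\hat g)_\omega}\le4\sqrt{|\Gamma|}\,\nrm{\hat g-\E\hat g}_2
\]
to the maximum in (c), and this has expectation $O(W\sqrt{nJ/N})$. The index $0$ contributes at most $4W$ times the absolute error in its empirical frequency, which is $O(W/\sqrt N)$ in expectation. This proves (c). \qed

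\end{document}
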